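# Optimal Gradient-Penalized Discriminators in Closed Form on Every Convex Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal discriminator of a Wasserstein GAN with a gradient-norm penalty solves a Poisson equation. Asokan and Seelamantula (2023a) expressed it as a Newtonian potential plus an affine function. The penalty, however, is integrated over a convex hull, whose boundary the potential ignores. We show that on every convex body in $\mathbb R^n$, $n\ge2$, there are smooth densities for which that expression is suboptimal and earns at most $8/n$ of the optimal payoff. We then give a formula that accounts for the boundary. It consists of $k$ normalized Gaussian smoothings followed by one integral over the variance, and it reduces to the Newtonian potential in free space. It earns at least $1-C/k$ of the optimal payoff, where $C$ does not depend on the dimension, the domain or the densities. The order $1/k$ is sharp, already in the plane. Iterating the formula yields the exact optimum at a universal geometric rate. The guarantees extend to every log-concave penalty weight.

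**Keywords:** Generative adversarial networks, gradient penalty, Neumann problem, log-concave measures, square-function estimates.

## 1 Introduction

A generative adversarial network (GAN) trains a generator density $p_g$ against a discriminator $D$ that compares it with the data density $p_d$ (Goodfellow et al., 2014). The Wasserstein GAN (WGAN) of Arjovsky et al. (2017) requires $D$ to be Lipschitz, a condition usually replaced by a penalty on $\nabla D$ (Gulrajani et al., 2017). With a quadratic penalty weighted by a probability density $\nu$, the discriminator maximizes the payoff

$$J(D)=\int D\,(p_d-p_g)\,dx-\lambda\int|\nabla D|^2\,\nu\,dx,\qquad\lambda>0.\tag{1}$$

Sobolev GANs (Mroueh et al., 2018) allow a general $\nu$, and Mescheder et al. (2018) take $\nu=p_d$ or $\nu=p_g$.

**Closed-form discriminators:** Asokan and Seelamantula (2023a) introduced the gradient-norm penalty (WGAN-GNP), in which $\nu$ is uniform on the convex hull of the two supports. Their Theorem 3 derives a Poisson equation for the optimum and solves it by the Newtonian potential of $p_d-p_g$, to which they add an affine term. Their later work treats higher-order penalties with polyharmonic potentials (Asokan and Seelamantula, 2023b). Potentials also underlie Coulomb GANs (Unterthiner et al., 2018), and Chizat et al. (2026) analyze the associated generator dynamics on the torus. Such kernels satisfy the equation in the interior. The maximizer of (1) must also satisfy a Neumann boundary condition.

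**Solvers for the boundary-value problem:** Boundary-integral series (Steinbach and Wendland, 2001) and multilevel preconditioners (Bramble et al., 1990) handle boundaries, with constants that depend on the domain or its mesh. Closest to our construction is that of Taghvaei et al. (2020). They approximate a weighted Poisson equation using a normalized Gaussian kernel at one small bandwidth, for smooth weights and with weight-dependent constants. We know of no earlier formula whose relative error is controlled uniformly over dimensions, convex domains and densities.

**On Gaussian smoothing:** Roth et al. (2017) related gradient penalties to added noise through a small-noise expansion. The operator we use adds Gaussian noise and then resamples from the posterior. It is the proximal sampler (Lee et al., 2021; Chen et al., 2022), and a bi-stochastic kernel in the sense of Coifman and Hirn (2013). Its calculus comes from stochastic localization (Eldan, 2013), in the heat-flow form of Klartag and Putterman (2023). Recent work determines the norm of the Poisson solution operator for log-concave weights up to a universal factor (Bizeul et al., 2026), and relates it to Gaussian denoising (Li and Zadik, 2026). We approximate the operator itself, and do not need those two results.

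### 1.1 Our Contributions

We first prove that the Newtonian closed form fails on every convex body in dimension $n\ge2$, and can lose all but $8/n$ of the payoff (Theorem 1).

Our main result is a multiscale formula that loses at most a fraction $C/k$ of the payoff (Theorem 2). It requires no smoothness of the boundary or the densities, and no bound on the aspect ratio of the domain. It holds for every log-concave $\nu$, and its dependence on $k$ is sharp (Theorem 3).

The formula also gives the optimal Lagrange multiplier and the generator loss, with relative error $O(k^{-1/2})$ (Corollary 1). Iterating it gives the exact discriminator, including for weights that are only comparable to a log-concave one (Corollary 2).

## 2 Mathematical Preliminaries

Let $\nu$ be a log-concave probability density on $\mathbb R^n$, and let $\mathcal X$ be the interior of its support. The uniform density on a convex body is the main example. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $L^2_0$ for the mean-zero subspace. The Euclidean and Hilbert-Schmidt norms are both denoted $|\cdot|$. Constants $c,C$, and those implied by $\lesssim$, are universal.

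Let $H^1$ consist of the functions in $L^2(\nu)$ whose weak gradient on $\mathcal X$ is in $L^2(\nu)$. Put

$$\mathcal E(g,h)=\int\nabla g\cdot\nabla h\,\nu\,dx,\qquad\mathcal E(g)=\mathcal E(g,g).$$

We use two classical facts.

- **(P1)** If $X$ has a log-concave density, then $\operatorname{Var}g(X)\le C_P\,\mathbb E|\nabla g(X)|^2$ for all $g\in H^1$, with $C_P\lesssim\mathbb E|X-\mathbb EX|^2$ (Bobkov, 1999).
- **(P2)** If that density is a log-concave function times a Gaussian density of covariance $sI$, then $C_P\le s$ (Brascamp and Lieb, 1976).

By (P1), $\mathcal H=H^1\cap L_0^2$ is a Hilbert space under $\mathcal E$. Its dual $\mathcal H^*$ contains $L^2_0$ densely, and we write $\|\cdot\|_{-1}$ for the dual norm. Let $L$ be the self-adjoint operator of the form $\mathcal E$. For uniform $\nu$, it is $-\Delta$ with the Neumann condition. Its inverse $G$ on $L^2_0$ extends to an isometry $\mathcal H^*\to\mathcal H$, with

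$$\mathcal E(Gf,g)=\langle f,g\rangle,\qquad\|f\|_{-1}^2=\langle f,Gf\rangle=\mathcal E(Gf).$$

Let $\gamma_s$ be the density of $\mathcal N(0,sI)$, and define

$$Q_sg=\frac{\gamma_s*(g\nu)}{\gamma_s*\nu},\qquad R_sg=\gamma_s*\left(\frac{\gamma_s*(g\nu)}{\gamma_s*\nu}\right).\tag{2}$$

If $X\sim\nu$ and $Y_s$ is $X$ plus independent $\mathcal N(0,sI)$ noise, then $Q_sg(y)=\mathbb E[g(X)\mid Y_s=y]$ and $R_s=Q_s^*Q_s$. Thus $0\le R_s\le I$, and $R_s$ preserves $L_0^2$. We compare it with the resolvent $T_s=(I+sL)^{-1}$.

**Lemma 1.** ***Comparison at one scale:*** *The operator $R_s$ maps $L^2(\nu)$ into $H^1$, and*

$$\|R_sg\|^2+s\,\mathcal E(R_sg)\le\langle g,R_sg\rangle\quad(g\in L^2),\qquad\langle g,(I-R_s)g\rangle\le s\,\mathcal E(g)\quad(g\in H^1).\tag{3}$$

*On $L^2_0$ we have $R_s\le T_s$, and $N_s=(I-T_s)^{-1}-(I-R_s)^{-1}$ satisfies*

$$0\le N_s\le I,\qquad G/s=R_s(I-R_s)^{-1}+N_s.\tag{4}$$

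*Proof.* Bessel's inequality for the constant and linear functions in Gaussian space gives
$$(\gamma_s*h)^2+s|\nabla(\gamma_s*h)|^2\le\gamma_s*h^2.$$
Take $h=Q_sg$ and integrate against $\nu$ to get the first inequality in (3). The second follows from (P2), since $\langle g,(I-R_s)g\rangle=\mathbb E\operatorname{Var}(g(X)\mid Y_s)$.

By Cauchy-Schwarz and (3),
$$\langle g,R_sg\rangle^2\le\langle g,T_sg\rangle\big(\|R_sg\|^2+s\mathcal E(R_sg)\big)\le\langle g,T_sg\rangle\langle g,R_sg\rangle.$$
Hence $I-T_s\le I-R_s\le sL$ as forms. Inverting on $L^2_0$ gives
$$G/s\le(I-R_s)^{-1}\le(I-T_s)^{-1}=I+G/s,$$
which proves (4). □

By (3), $\mathcal E(R_sg)\le\mathcal E(g)$, and $R_s\to I$ strongly as $s\to0$. Also, $R_s:L^2_0\to\mathcal H$ has norm at most $s^{-1/2}$. By duality it extends to a map $\mathcal H^*\to L^2_0$ with the same bound.

## 3 WGAN-GNP on a Convex Domain

**Assumption 1 (Square-integrable difference).** *The densities satisfy $p_d-p_g=r\nu$ for some $r\in L^2_0$.*

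For uniform $\nu$, this includes the compactly supported $\mathcal C^1$ densities of Asokan and Seelamantula (2023a). Their discriminator loss is $-J$, up to an additive constant and a rescaling of $\lambda$.

Completing the square in $J(D)=\langle r,D\rangle-\lambda\mathcal E(D)$ shows that the maximizer over $H^1$ is $D^*=Gr/(2\lambda)$, up to a constant, and that $J(D^*)=\|r\|_{-1}^2/(4\lambda)$. For $r\ne0$, we define the *efficiency* of a discriminator as

$$\operatorname{eff}(D)=\frac{J(D)}{J(D^*)}=1-\frac{\mathcal E(D-D^*)}{\mathcal E(D^*)}.\tag{5}$$

It measures both the share of the payoff earned and the accuracy of $\nabla D$, which is the signal passed to the generator.

### 3.1 The Newtonian Discriminator

Let $\phi$ be the fundamental solution of $-\Delta$ on $\mathbb R^n$. The closed form in Equation (19) of Asokan and Seelamantula (2023a) belongs to the family

$$D(x)=b\,\big(\phi*(p_d-p_g)\big)(x)+a\cdot x+a_0,\qquad b,a_0\in\mathbb R,\ a\in\mathbb R^n.\tag{6}$$

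**Theorem 1.** ***Inefficiency of the Newtonian discriminator:*** *Let $\nu$ be uniform on any convex body in $\mathbb R^n$, $n\ge2$. There are $\mathcal C^\infty$ densities $p_d,p_g$, each with this body as its support, for which every $D$ in (6) has*
$$\operatorname{eff}(D)\le\min\{8/n,\ 0.97\}.$$

The proof is given in Appendix B. Adding a suitable harmonic function would repair (6), but finding that function is itself a Neumann problem.

### 3.2 The Multiscale Discriminator

For an integer $k\ge2$, define

$$K_kf=k\int_0^\infty R_s^kf\,ds,\qquad D_k=\frac1{2\lambda}K_k\!\left(\frac{p_d-p_g}{\nu}\right).\tag{7}$$

By (2), this expression uses only Gaussian convolutions, products, quotients and one scalar integral. If $\nu$ is replaced by the constant $1$ on $\mathbb R^n$, $n\ge3$, then $R_s$ is convolution with $\gamma_{2s}$. Since $k\int_0^\infty\gamma_{2ks}\,ds=\phi$, formula (7) is then the Newtonian potential for every $k$.

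**Theorem 2.** ***Optimal discriminator on every convex domain:*** *There is a universal constant $C_0$ with the following property. For every $n\ge1$, every log-concave probability density $\nu$ on $\mathbb R^n$, every $k\ge2$ and every $f\in\mathcal H^*$, the improper integral $K_kf$ converges in $\mathcal H$, and*

$$\mathcal E(K_kf-Gf)^{1/2}\le\varepsilon_k\,\mathcal E(Gf)^{1/2},\qquad\varepsilon_k=C_0/\sqrt k.\tag{8}$$

*In particular, $\operatorname{eff}(D_k)\ge1-C_0^2/k$ for all $p_d\ne p_g$ satisfying Assumption 1.*

The proof is given in Section 4. We first record two consequences.

### 3.3 The Multiplier, the Generator and the Exact Optimum

The multiplier that enforces the constraint $\mathcal E(D^*)=1$ is $\lambda^*=\|r\|_{-1}/2$.

**Corollary 1.** ***Optimal multiplier and generator:*** *Let $\Lambda_k(p_g)=\langle r,K_kr\rangle$. Then*
$$|\Lambda_k-4\lambda^{*2}|\le4\varepsilon_k\lambda^{*2}.$$
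*If $\varepsilon_k<1$, then $\Lambda_k$ vanishes only at $p_g=p_d$. Moreover, in any family of generators satisfying Assumption 1, a minimizer of $\Lambda_k$ has loss $\max_DJ$ at most $(1+\varepsilon_k)/(1-\varepsilon_k)$ times the infimum over the family.*

*Proof.* By (8), $|\Lambda_k-\|r\|_{-1}^2|\le\varepsilon_k\|r\|_{-1}^2$. All three claims follow, since $\max_DJ=\|r\|_{-1}^2/(4\lambda)$. □

Next, replace the penalty weight in (1) by $\omega\nu$, where $\omega$ is measurable and $0<a\le\omega\le b$. This covers the Sobolev GAN weight $(p_d+p_g)/2$ whenever it is bounded above and away from zero on a convex body that supports it. Let $L_\omega D\in\mathcal H^*$ be the functional $g\mapsto\int\omega\nabla D\cdot\nabla g\,\nu\,dx$. To apply $R_s$ to it, one replaces the numerator in (2) by $-\operatorname{div}\gamma_s*(\omega\nu\nabla D)$.

**Corollary 2.** ***Exact optimum:*** *If $\varepsilon_k\le a/(2b)$, then the iterates*
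$$D^{(0)}=0,\qquad D^{(j+1)}=D^{(j)}+\frac{2}{a+b}K_k\Big(\frac r{2\lambda}-L_\omega D^{(j)}\Big)$$
*converge in $\mathcal H$ to the optimal discriminator for the weight $\omega\nu$. The relative error after $j$ steps is at most $(b/(a+b))^j$. For $\omega=a=b=1$, it is at most $\varepsilon_k^{\,j}$.*

*Proof.* The optimum solves $L_\omega D=r/(2\lambda)$. With $\tau=2/(a+b)$, each step multiplies the error by
$$(I-\tau GL_\omega)+\tau(G-K_k)L_\omega.$$
The operator $GL_\omega$ is self-adjoint on $\mathcal H$, with spectrum in $[a,b]$. By (8), the displayed operator has norm at most $(b-a+2b\varepsilon_k)/(a+b)$. □

## 4 Error Analysis

### 4.1 Summing over Scales

Lemma 1 gives $\|R_sf\|^2\le\|f\|_{-1}^2/s$, which is not integrable at either end of $(0,\infty)$. The main step is to remove this logarithmic divergence without introducing the dimension or the shape of the domain.

**Lemma 2.** ***Square-function estimates:*** *Let $Z_s=G(I-R_s)/s$. For all $f\in L^2_0$,*
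$$\int_0^\infty\|R_sf\|^2ds\le323\,\|f\|_{-1}^2,\qquad\int_0^\infty\|Z_sf\|^2ds\le608\,\|f\|_{-1}^2.$$

The proof is given in Appendix A. We now pass from resolvents to powers, as in norm estimates for product formulas (Ichinose and Tamura, 2001). Here the errors must also be summed over all scales.

*Proof of Theorem 2.* The truncated integrals $k\int_{s_0}^{s_1}R_s^k\,ds$ are bounded maps $\mathcal H^*\to\mathcal H$. Their quadratic forms are nonnegative and increase with the interval. They are uniformly bounded, by Lemma 2 and $R_s^k\le R_s^2$. Hence they converge strongly. By polarization and density, it suffices to prove

$$|\langle f,(K_k-G)f\rangle|\lesssim k^{-1/2}\qquad\text{for }f\in L^2_0,\ \|f\|_{-1}=1.\tag{9}$$

Write $R,T,N,Z$ for the operators at scale $s$, and put $[F]=(\int_0^\infty\|F_s\|^2ds)^{1/2}$. For $j\ge1$, the spectral theorem for $L$ gives

$$[T_{js}f]^2=\frac1j,\qquad[(I-T)T^jf]^2=\int_0^\infty\frac{x^2\,dx}{(1+x)^{2j+2}}=\frac{2}{(2j+1)(2j)(2j-1)}\le j^{-3}.\tag{10}$$

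By (4), $N(I-R)=Z-R$. Also, $N(I-T_{js})=N(I-R)+N(R-T_{js})$. Lemma 2 therefore yields

$$[N(I-R)f]\lesssim1,\qquad[N(I-T_{js})f]\lesssim1\quad(j\ge1).\tag{11}$$

We next prove the analogue for $R$ of the second bound in (10). Put $h=(I-T_{js})f$, so that $Gh/s=jT_{js}f$. By (4), $Rh=(I-R)(jT_{js}f-Nh)$. Consequently,
$$(I-R)R^jf=(I-R)R^jT_{js}f+(I-R)^2R^{j-1}(jT_{js}f-Nh).$$
On $[0,1]$ we have $(1-x)x^j\le1/j$ and $(1-x)^2x^{j-1}\le4/j^2$. With (10) and (11), this gives

$$[(I-R)R^jf]\le\frac5j[T_{js}f]+\frac4{j^2}[Nh]\lesssim j^{-3/2}\quad(j\ge1).\tag{12}$$

Since $T-R=(I-T)N(I-R)$, telescoping gives
$$\langle f,(T^k-R^k)f\rangle=\sum_{i+j=k-1}\big\langle(I-T)T^if,\ N(I-R)R^jf\big\rangle.$$
Integrate in $s$ and apply Cauchy-Schwarz to each term.

- If $i,j\ge1$, use (10), (12) and $\|N\|\le1$.
- If $i=0$, move $N$ to the left factor and use (11) and (12).
- If $j=0$, use (10) and (11).

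We obtain
$$\int_0^\infty|\langle f,(T^k-R^k)f\rangle|\,ds\lesssim\sum_{i+j=k-1}(1+i)^{-3/2}(1+j)^{-3/2}\lesssim k^{-3/2}.$$
Finally, $k\int_0^\infty T_s^k\,ds=\frac{k}{k-1}G$. This proves (9), and hence (8). The efficiency bound follows from (5). □

### 4.2 Illustration and Sharpness

Let $\nu$ be the standard Gaussian density. On Hermite polynomials of degree $j\ge1$, the operators $L$ and $R_s$ act as $j$ and $(1+s)^{-j}$. Thus $K_k$ acts as $k/(jk-1)$, and the worst relative error in (8) is $1/(k-1)$. The integral diverges for $k=j=1$, so the restriction $k\ge2$ is needed. Thin planar domains give a larger error, which matches Theorem 2.

**Theorem 3.** ***Sharpness of the rate:*** *For all sufficiently large $k$, there are a trapezoid in $\mathbb R^2$ and $\mathcal C^\infty$ densities supported on it such that $\operatorname{eff}(D_k)\le1-c/k$ for the uniform weight.*

The proof is given in Appendix C.

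### 4.3 Practical Considerations

The value $R_s^kr(x)$ is the expectation of $r$ after $k$ steps of the proximal sampler started at $x$. By Theorem 2, the number of steps needed at each scale depends only on the desired accuracy.

The scales can be restricted to an interval $[s_0,s_1]$. The omitted part $U$ of $K_k$ satisfies $0\le U\le K_k\le CG$, so $\mathcal E(Ur)\lesssim\langle r,Ur\rangle$. Since $R_s\le G/s$ and $\|G\|\le C_P$,
$$\langle r,R_s^kr\rangle\le\min\big\{\|r\|^2,\ s^{-1}(C_P/s)^{k-1}\|r\|_{-1}^2\big\}.$$
It follows that $\mathcal E(Ur)\lesssim ks_0\|r\|^2+(C_P/s_1)^{k-1}\|r\|_{-1}^2$.

## 5 Conclusion and Discussion

Ignoring the boundary in WGAN-GNP can cost almost the entire payoff in high dimension. The Newtonian potential is an integral of Gaussian kernels over their variance. Normalizing those kernels by the smoothed weight gives a formula whose worst-case loss of efficiency, over all convex domains in all dimensions, has order exactly $1/k$.

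These results concern population densities. We do not bound the sampling error or the cost of evaluating the Gaussian integrals, and the value of $C_0$ given by our proof is large.

**Future Scope:** The best constant in (8) for small $k$ is open. It would also be useful to treat multimodal weights that are not comparable to a log-concave density.

## Appendix

**An Overview of the Appendices:** Appendix A proves Lemma 2. Appendices B and C prove Theorems 1 and 3, respectively.

## Appendix A. The Square-function Estimates

We reduce both estimates to a Carleson-type bound, a strategy familiar from the Kato square-root problem (Auscher et al., 2002). The bound comes from the evolution of the posterior covariance.

### A.1 Evolution Identities

The calculus in this subsection is that of Eldan (2013) and Klartag and Putterman (2023). Put $\nu_s=\gamma_s*\nu$. For functions of $y$, the symbol $\mathbb E$ denotes integration against $\nu_s$. A subscript $y$ denotes conditioning on $Y_s=y$. For a function $g$ and a vector field $v$ in $L^2(\nu)$, set
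$$g_s=Q_sg,\quad w_s=\nabla g_s,\quad v_s=Q_sv,\quad m=\mathbb E_yX,\quad B=\operatorname{Cov}_y(X)/s.$$
Differentiating (2) gives
$$w_s=\operatorname{Cov}_y(X,g)/s,\qquad\nabla m=B,\qquad H:=-\nabla^2\log\nu_s=(I-B)/s.$$
The matrix $B$ is positive definite, and $B\preceq I$ by (P2). Projecting $g$ onto the linear functions in the posterior $L^2$ space gives

$$|w_s|^2\le w_s\cdot B^{-1}w_s\le\operatorname{Var}_y(g)/s.\tag{13}$$

Let $\Box=\partial_s-\frac12\Delta-\nabla\log\nu_s\cdot\nabla$. The heat equation gives $\Box g_s=0$ and $\frac d{ds}\mathbb EF=\mathbb E\,\Box F$. The product rule is
$$\Box(F_1F_2)=F_1\Box F_2+F_2\Box F_1-\nabla F_1\cdot\nabla F_2.$$
Differentiating $\Box g_s=0$ gives $\Box w_s=-Hw_s$. From $sB=Q_s(xx^{\mathsf T})-mm^{\mathsf T}$ we get $\Box(sB)=B^2$, so $\Box B=-B(I-B)/s$. Hence

$$-\tfrac d{ds}\mathbb Eg_s^2=\mathbb E|w_s|^2,\qquad-\tfrac d{ds}\mathbb E|v_s|^2=\mathbb E|\nabla v_s|^2,\tag{14}$$

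$$-\tfrac d{ds}\mathbb E|w_s|^2=\mathbb E|\nabla w_s|^2+2\,\mathbb E[w_s\cdot Hw_s],\tag{15}$$

$$-\tfrac d{ds}\mathbb E[v_s\cdot w_s]=\sum_i\mathbb E[\partial_iv_s\cdot\partial_iw_s]+\mathbb E[v_s\cdot Hw_s],\tag{16}$$

$$-\tfrac d{ds}\mathbb E[v_s\cdot Bv_s]=\tfrac1s\mathbb E[v_s\cdot B(I-B)v_s]+\sum_i\mathbb E\big[2(\partial_iB)v_s\cdot\partial_iv_s+\partial_iv_s\cdot B\,\partial_iv_s\big].\tag{17}$$

To justify these identities, first take $g$ and $v$ bounded. Spatial derivatives of $g_s$, $v_s$ and $B$ are multiples of posterior cumulants. By (P2), they are bounded in $y$, locally uniformly in $s>0$. Moreover, $\nabla\log\nu_s$ grows at most linearly and $\nu_s$ decays exponentially. All differentiations and integrations by parts are therefore valid.

By Cauchy-Schwarz in the posterior, the maps $g\mapsto g_s,\nabla g_s,\nabla^2g_s$ are bounded from $L^2(\nu)$ to $L^2(\nu_s)$, locally uniformly in $s$. The identities, integrated over compact subintervals of $(0,\infty)$, thus extend to all $g,v\in L^2(\nu)$. So does the identity $\nabla R_sg=\gamma_s*w_s$. Equations (13) and (14) also show that $s\mapsto R_s$ is norm-continuous on $(0,\infty)$, which gives the measurability needed in (7).

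### A.2 A Carleson-type Bound

The next lemma exploits near-equality in the Poincaré inequality, in the spirit of Courtade and Fathi (2020).

**Lemma 3.** ***Variation of the covariance:*** *For every $e\in\mathbb R^n$,*
$$\sum_i|(\partial_iB)e|^2\le\frac4s\,e\cdot B(I-B)e.$$

*Proof.* Under the posterior, $\xi=(X-m)/\sqrt s$ is centered, has covariance $B$, and has Poincaré constant at most $1$. Also $\partial_iB=s^{-1/2}\mathbb E_y[\xi_i\,\xi\xi^{\mathsf T}]$. It therefore suffices to show that
$$|\operatorname{Cov}_y(e\cdot\xi,p)|\le2\big(e\cdot B(I-B)e\big)^{1/2}$$
for every $p=\xi\cdot M\xi$ with $M$ symmetric and $|M|=1$.

The form $q(F)=\mathbb E_y|\nabla_\xi F|^2-\operatorname{Var}_yF$ is nonnegative. Since $\mathbb E_y\nabla_\xi p=0$, its bilinear form satisfies $q(z\cdot\xi,p)=-\operatorname{Cov}_y(z\cdot\xi,p)$ for every vector $z$. Cauchy-Schwarz, applied to $q$ and to the covariance, gives
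$$\operatorname{Cov}_y(z\cdot\xi,p)^2\le\big(z\cdot(I-B)z\big)\,q(p),\qquad\operatorname{Cov}_y(z\cdot\xi,p)^2\le(z\cdot Bz)\operatorname{Var}_yp.$$
Use the first bound with $z=Be$ and the second with $z=(I-B)e$. Since $B^2(I-B)+B(I-B)^2=B(I-B)$, one more application of Cauchy-Schwarz gives
$$\operatorname{Cov}_y(e\cdot\xi,p)^2\le\big(e\cdot B(I-B)e\big)\big(q(p)+\operatorname{Var}_yp\big).$$
The last factor equals $4\operatorname{Tr}(M^2B)\le4$. □

Define the nonnegative functions $\alpha,\beta,\theta$ of $s$ by
$$\alpha^2=\mathbb E|\nabla v_s|^2,\qquad\beta^2=\tfrac1s\mathbb E[v_s\cdot B(I-B)v_s],\qquad\theta^2=\alpha^2+\beta^2.$$
By (14), $\int_0^\infty\alpha^2ds\le\|v\|^2$. By (17) and Lemma 3,
$$-\tfrac d{ds}\mathbb E[v_s\cdot Bv_s]\ge\beta^2-4\alpha\beta\ge\tfrac12\beta^2-8\alpha^2.$$
Since $0\le\mathbb E[v_s\cdot Bv_s]\le\|v\|^2$, integration gives $\int_0^\infty\beta^2ds\le18\|v\|^2$. Therefore

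$$\int_0^\infty\theta(s)^2ds\le19\,\|v\|^2.\tag{18}$$

From now on, fix $f\in L^2_0$ and take $v=\nabla Gf$. Then $\|v\|=\|f\|_{-1}$, and

$$\langle f,R_sg\rangle=\mathcal E(Gf,R_sg)=\mathbb E[v_s\cdot w_s].\tag{19}$$

### A.3 The Estimate for $R_s$

Split $v_s=(I-B)v_s+z$, where $z=Bv_s$. By (13),
$$|\mathbb E[(I-B)v_s\cdot w_s]|\le\big(\mathbb E[v_s\cdot B(I-B)^2v_s]\big)^{1/2}\frac{\|g\|}{\sqrt s}\le\beta\|g\|.$$

For the other part, put $\delta z=-\operatorname{div}z-z\cdot\nabla\log\nu_s$. For bounded $g$ and $v$, integration by parts gives
$$\mathbb E[z\cdot w_s]=\mathbb E[g_s\,\delta z],\qquad\mathbb E(\delta z)^2=\sum_{i,j}\mathbb E[\partial_iz_j\,\partial_jz_i]+\mathbb E[z\cdot Hz].$$
Lemma 3 gives $(\mathbb E|\nabla z|^2)^{1/2}\le\alpha+2\beta$, and $\mathbb E[z\cdot Hz]\le\beta^2$. Thus $|\mathbb E[z\cdot w_s]|\le(\alpha+3\beta)\|g\|$. This inequality extends to all $g,v\in L^2(\nu)$ by continuity.

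By (19), $\|R_sf\|\le\alpha+4\beta\le\sqrt{17}\,\theta$. With (18), this proves the first estimate of Lemma 2.

### A.4 The Estimate for $Z_s$

Let $g=Gh$, where $h\in L^2_0$ and $\|h\|=1$. Put $e(s)=\mathbb E|w_s|^2$. By (15), $e$ is nonincreasing. By (13) and (3),
$$e(s)\le\mathbb E[w_s\cdot B^{-1}w_s]\le\mathcal E(g).$$
Using (14), the inequality $R_{2s}\le T_{2s}$ and $x/(1+x)\ge x-x^2$, we get
$$s\,\mathcal E(g)+s\,e(s)\ge\int_0^{2s}e(t)\,dt=\langle g,(I-R_{2s})g\rangle\ge2s\,\mathcal E(g)-4s^2.$$
Hence $\mathcal E(g)-e(s)\le4s$.

Define $\eta\ge0$ by
$$\eta(s)^2=\mathbb E|\nabla w_s|^2+\tfrac1s\mathbb E[w_s\cdot(B^{-1}-I)w_s].$$
The second term is at most $(\mathcal E(g)-e(s))/s\le4$. By (15), the integral of the first term over $(0,s)$ is at most $\mathcal E(g)-e(s)\le4s$. Thus $\int_0^s\eta^2dt\le8s$, and integration by parts gives

$$\int_0^st^{-1/2}\eta(t)^2dt\le16\sqrt s.\tag{20}$$

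Since $I-B=(B(I-B))^{1/2}(B^{-1}-I)^{1/2}$, the right side of (16) is at most $\theta\eta$ in absolute value. Integrate (16), using (19) and $R_t\to I$ as $t\to0$. With (20), this gives
$$s\,|\langle Z_sf,h\rangle|=|\langle f,(I-R_s)g\rangle|\le\int_0^s\theta\eta\,dt\le4s^{1/4}\Big(\int_0^st^{1/2}\theta(t)^2dt\Big)^{1/2}.$$
The right side does not depend on $h$, so
$$\|Z_sf\|^2\le16s^{-3/2}\int_0^st^{1/2}\theta(t)^2dt.$$
By Tonelli's theorem and (18),
$$\int_0^\infty\|Z_sf\|^2ds\le32\int_0^\infty\theta^2dt\le608\,\|f\|_{-1}^2.$$
This completes the proof of Lemma 2. □

## Appendix B. Inefficiency of the Newtonian Discriminator

Place the centroid of $\mathcal X$ at the origin, and identify functions that differ by a constant. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^n;\mathbb R^n)$ onto gradient fields. Its Fourier multiplier is $\xi\xi^{\mathsf T}/|\xi|^2$. Define a self-adjoint operator $0\le S\le I$ on $\mathcal H$ by
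$$\mathcal E(Su,u')=\frac1{|\mathcal X|}\int_{\mathcal X}\Pi(1_{\mathcal X}\nabla u)\cdot\nabla u'\,dx.$$
If $u=Gr$, then $-\operatorname{div}(1_{\mathcal X}\nabla u)=1_{\mathcal X}r$ on $\mathbb R^n$. Hence $Su$ is the restriction of $\phi*(1_{\mathcal X}r)$ to $\mathcal X$. By (5), the best efficiency in the family (6) is $\mathcal E(P_uu)/\mathcal E(u)$, where $P_u$ is the $\mathcal E$-orthogonal projection onto the span of $Su$ and the linear functions.

**A quadratic on which $S$ is small.** The multiplier shows that $\sum_i\|\Pi(he_i)\|_{L^2}^2=\|h\|_{L^2}^2$ for every scalar $h\in L^2(\mathbb R^n)$. The space of fields $1_{\mathcal X}Mx$, with $M$ any $n\times n$ matrix, has an orthonormal basis $\{h_je_i\}_{i,j\le n}$. The quadratic form of $\Pi$ therefore has trace $n$ on this space.

The symmetric matrices form a subspace of dimension $n(n+1)/2$. So there is a homogeneous quadratic $q$ with
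$$\mathcal E(q)=1,\qquad\kappa:=\mathcal E(Sq,q)\le\frac2{n+1}.$$
We have $\kappa>0$. Otherwise $1_{\mathcal X}\nabla q$ would be orthogonal to the gradient of a compactly supported extension of $q$, forcing $\mathcal E(q)=0$.

**The example.** Choose $\psi\in\mathcal C_c^\infty(\mathcal X)$ with $\int\psi\,dx=0$ and $\mathcal E(\psi)=1$. Then $S\psi=\psi$. Since $\Delta q$ is constant, $\mathcal E(q,\psi)=0$. Both $q$ and $\psi$ are $\mathcal E$-orthogonal to the linear functions.

Put $u=q+\sqrt\kappa\,\psi$, and let $z$ be the component of $Su$ orthogonal to the linear functions. Its coefficients along $q$ and $\psi$ are $\kappa$ and $\sqrt\kappa$. Thus $\mathcal E(u,z)=2\kappa$ and $\mathcal E(z)\ge\kappa^2+\kappa$, so
$$\frac{\mathcal E(P_uu)}{\mathcal E(u)}=\frac{\mathcal E(u,z)^2}{\mathcal E(z)\mathcal E(u)}\le\frac{4\kappa}{(1+\kappa)^2}\le\frac{8(n+1)}{(n+3)^2}<\min\{8/n,\ 0.97\}.$$

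**Smooth densities.** Since $z\ne0$, the ratio on the left is continuous near $u$. The mean-zero functions in $\mathcal C_c^\infty(\mathcal X)$ are dense in $\mathcal H^*$. The strict inequality therefore persists for $u=Gf$, with $f$ such a function.

Take a smooth density $p_0$ that is positive exactly on $\mathcal X$. For small $t>0$, both $p_d=p_0+tf$ and $p_g=p_0-tf$ are densities with the same support as $p_0$. The ratio is unchanged by scaling $f$, so Theorem 1 follows. □

## Appendix C. Sharpness of the Rate

For $0<h\le1$, let $\nu$ be uniform on $\{1<x_1<2,\ |x_2|<hx_1\}$. By (P1), $C_P\lesssim1$. Hence $\|R_s\|\le\rho:=(1+cs)^{-1}$ on $L^2_0$.

Let $p$ be $x_2^2/h^2$ minus its mean, and put $f=Gp$. The law of $(x_1,x_2/h)$ does not depend on $h$, so
$$\|p\|+\|f\|_{-1}+\mathcal E(f)\lesssim1,\qquad\langle p,x_1\rangle=\tfrac13\operatorname{Cov}(x_1^2,x_1)=:c_1>0.$$
Also $\partial_1p=0$, $|\partial_2p|\le4/h$, and $\mathcal E(p,Gf)=\|p\|_{-1}^2\ge c_1^2$. We will show that

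$$|\mathcal E(p,K_kf)|\le c_1^2/2\qquad\text{for }h=\delta/\sqrt k,\tag{21}$$

where $\delta$ is a small universal constant and $k$ is large. Then $\mathcal E(K_kf-Gf)^{1/2}\ge c_1^2h/8$, while $\mathcal E(Gf)\lesssim1$. Approximating $f$ as at the end of Appendix B proves Theorem 3.

To prove (21), we bound $F(s)=|\mathcal E(p,R_s^kf)|$ in two ways.

**First bound.** By (4),
$$R^{k-1}G-GR^{k-1}=s(R^{k-1}N-NR^{k-1}).$$
Hence $R^{k-1}f=g+z$, where $g=GR^{k-1}p$, $\|Lg\|\lesssim\rho^{k-1}$ and $\|z\|\lesssim s\rho^{k-1}$. Equation (4) also gives $\|(I-R)G\|\le2s$. Using $\mathcal E(Rg)\le\mathcal E(g)$ and (3), we find
$$\mathcal E(Rg-g)\le2\langle Lg,(I-R)g\rangle\le4s\|Lg\|^2,\qquad\mathcal E(Rz)\le\|z\|^2/s.$$
Since $\mathcal E(p,g)=\langle p,Lg\rangle$, it follows that

$$F(s)\lesssim(1+\sqrt s/h)\,\rho^{k-1}.\tag{22}$$

**Second bound.** Let $s\ge h^2$, and let $g\in H^1$ be arbitrary. Condition on $Y_s=y$ and $X_1=x$. Then $X_2=hxU$, where $U\in[-1,1]$ has density proportional to $\exp(axu-bx^2u^2/2)$, with $a=hy_2/s$ and $b=h^2/s\le1$.

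Both $\mathbb EU$ and $\operatorname{Cov}(U,U^2)$ vanish at $a=0$ and have bounded derivatives in $a$. Moreover,
$$\partial_x\mathbb EU=a\operatorname{Var}U-bx\operatorname{Cov}(U,U^2).$$
So the conditional mean $\mu(x)=hx\,\mathbb EU$ satisfies $|\mu'|\lesssim h^2|y_2|/s$.

Now decompose
$$\operatorname{Cov}_y(g,X_2)=\mathbb E_y\operatorname{Cov}_y(g,X_2\mid X_1)+\operatorname{Cov}_y(g,\mu(X_1)).$$
Apply (P1) on the vertical segments to the first term, and (P2) to both factors of the second. This gives
$$|\partial_2Q_sg|\lesssim\frac{h^2}s\big(\mathbb E_y|\partial_2g|^2\big)^{1/2}+\frac{h^2|y_2|}s\big(\mathbb E_y|\nabla g|^2\big)^{1/2}.$$
Given $X$, the second coordinate of $Y_s$ has second moment at most $5s$. Since $\partial_2R_sg=\gamma_s*\partial_2Q_sg$, Jensen's inequality yields
$$\|\partial_2R_sg\|\lesssim\frac{h^2}s\|\partial_2g\|+\frac{h^2}{\sqrt s}\,\mathcal E(g)^{1/2}.$$
For $s\ge C_1h^2$, with $C_1$ large, the coefficient of $\|\partial_2g\|$ is at most $1/2$. Iterating, and using $\mathcal E(R_s^jf)\le\mathcal E(f)\lesssim1$, we get

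$$F(s)\le\frac4h\|\partial_2R_s^kf\|\lesssim\frac{2^{-k}}h+\frac h{\sqrt s}\qquad(s\ge C_1h^2).\tag{23}$$

**Integration.** Put $s=\tau/k$ and $h=\delta/\sqrt k$, with $0<\delta\le1$ fixed. For $k\ge4$, (22) bounds $F(\tau/k)$ by the integrable function $C(1+\sqrt\tau/\delta)(1+c\tau/4)^{-3}$. When $\tau<C_1\delta^2$, it also gives $F\lesssim1\lesssim\delta/\sqrt\tau$. The reverse Fatou lemma, with (22) and (23), now gives
$$\limsup_{k\to\infty}\,k\int_0^\infty F(s)\,ds\lesssim\int_0^\infty\min\Big\{\Big(1+\frac{\sqrt\tau}\delta\Big)e^{-c\tau},\ \frac\delta{\sqrt\tau}\Big\}\,d\tau\lesssim\delta^{1/3}.$$
The last step uses $\min\{A_1,A_2\}\le A_1^{1/3}A_2^{2/3}$. Taking $\delta$ small proves (21). □
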